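# When Asking Changes the Expert: Minimax Policy Learning With Deferral Under Hidden Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy that defers to a human expert changes the cases the expert sees, and experts adapt to the cases they see. Existing guarantees for learning such policies from confounded observational data assume that no adaptation occurs. We show that they can fail badly: automating an arbitrarily small fraction of cases, all of them correctly, can lower the mean outcome by a constant.

We then show that deferral to a reacting expert can be learned from pre-deployment data alone. The expert's response to a new base rate may depend arbitrarily on the hidden confounders, and may have up to a fraction $\alpha\le1$ of the strength prescribed by Bayes' rule. With $n$ records and $k$ covariate values, the minimax regret against the best worst-case policy is of order

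$$\sqrt{k/n}+\min\left\{n^{-1/3},\ ((1-\alpha)n)^{-1/2}\right\}.$$

The cube-root term requires both confounding and adaptation. Our main tool is a post-processing step that preserves the value of any nearly balanced deferral policy, for arbitrary covariates and with no bound on the strength of confounding.

## 1 Introduction

Ghoummaid and Shalit [2024] observe that a confounder hidden from a learning algorithm was visible to the expert who produced the data. Their method, CARED, therefore learns both which treatment to recommend and when to leave the decision to the expert. Its goal is a joint system that does better than either party alone.

The value of deferring is read directly from the historical records. This requires the expert to treat a deferred patient exactly as they would have before deployment, an assumption that Ghoummaid and Shalit single out as a limitation. Deferral itself undermines it. A physician who is no longer shown the patients who clearly need treatment will treat less often, come to regard treatment as unusual, and treat less often still.

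Removing the assumption is hard for two reasons. The records contain no observation of the expert under any other case mix. And even if the change in behavior were known, its effect on outcomes would be confounded, since the affected patients are selected on information we do not have.

We show that these two difficulties limit each other. An expert who moves far after a small change in case mix must be using little information about individual cases. Such an expert is nearly unconfounded, so the records reveal which direction of movement is safe. This leads to three results.

1. **A certificate.** Four observable moments bound the harm caused by the expert's reaction, under arbitrary confounding. The bound holds both in equilibrium and while the expert is still learning (Theorem 1).
2. **A repair.** Any policy whose deferred cases have nearly the historical treatment rate can be modified slightly so that its value survives deployment (Theorem 2).
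3. **The minimax rate.** We give a learner that competes with all policies, balanced or not, and a matching lower bound for every reaction strength $\alpha\in[0,1]$ (Theorems 3 and 4).

## 2 Related work

Mozannar and Sontag [2020] give a consistent surrogate loss for classification with deferral. Ghoummaid and Shalit [2024] combine it with the causal bounds of Oprescu et al. [2023]. Gao and Yin [2025] address the same task by extending the reweighting approach of Kallus and Zhou [2021]. Hess et al. [2026] obtain sharp and efficient confounding-robust policy learning without deferral. In each of these works the expert is either fixed or absent after deployment.

Experiments contradict the fixed-expert assumption. Detection depends on prevalence [Wolfe et al., 2005], and the way deferral is presented affects decisions [Bondi et al., 2022, Jabbour et al., 2025]. Closest to our motivation, Pesenti et al. [2026] find that imbalance among deferred cases changes human accuracy, and they call for methods that model this dependence. Mou et al. [2026] track a drifting expert from an observed history of correct and incorrect answers. Such feedback is unavailable before deployment.

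Boyacı et al. [2024] study a rationally inattentive human assisted by a machine, and Greenwood et al. [2025] design delegates that anticipate the human's choices. Neither learns from confounded records. Our problem is performative in the sense of Perdomo et al. [2020], but allows no trial deployments.

We borrow two devices. Multiplying treatment odds by a constant is the incremental intervention of Kennedy [2019], which we apply to the hidden propensity. Perturbing a design so that a nearly indifferent agent favors the designer is familiar from contract theory [Dütting et al., 2021]. To our knowledge, there is no earlier guarantee or minimax rate for deferral to a reacting expert under hidden confounding.

## 3 Setup

We observe independent records $(X,A,Y)\sim P$, with treatment $A\in\{0,1\}$ and outcome $Y=Y(A)$. Higher outcomes are better.

A **world** for $P$ is a law of $(X,U,Y(0),Y(1),A)$ that induces $P$, in which $Y(0),Y(1)\in[0,1]$ are independent of $A$ given $(X,U)$. The confounder $U$ lies in any standard Borel space, so we may take it to include the potential outcomes. Write
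$$e(x)=P(A=1\mid X=x),\qquad e=\Pr(A=1\mid X,U)\in(0,1).$$
Let $q=P(A=1)$ be the historical treatment rate, and let $v=q(1-q)$.

**Assumption 1** (Marginal sensitivity model [Tan, 2006])**.** $|\operatorname{logit}e-\operatorname{logit}e(X)|\le\log\Lambda$.

A **policy** $\pi$ assigns to each $x$ probabilities $(\pi_0(x),\pi_1(x),d(x))$ of choosing $0$, choosing $1$ and deferring. Its deferral rate and **imbalance** are
$$D=\mathbb E[d(X)],\qquad B=\mathbb E[d(X)(A-q)].$$
When $D>0$, let $\mathbb E_d[\,\cdot\,]=\mathbb E[d(X)\,\cdot\,]/D$. We call $\pi$ **balanced** if $B=0$.

After deployment, the expert treats a deferred case with some probability $p=p(X,U)$. The resulting value is
$$V(\pi,p)=\mathbb E\big[\pi_0Y(0)+\pi_1Y(1)+d\,\{pY(1)+(1-p)Y(0)\}\big].$$
Earlier work sets $p=e$. We fix $\alpha,\beta\in[0,1]$, put $\gamma=1-\alpha$, and allow the following reactions.

**Assumption 2** (No overreaction)**.** There is a function $p^\circ(X,U)\in(0,1)$, with mean $m=\mathbb E_d[p^\circ]$, such that
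$$|\operatorname{logit}p^\circ-\operatorname{logit}e|\le\alpha\,|\operatorname{logit}m-\operatorname{logit}q|,\qquad \mathbb E\big[d\,|p-p^\circ|\big]\le\beta|B|. \tag{1}$$

We call such a $p$ **admissible**. When $D=0$ the reaction is irrelevant.

The first condition says that no case's log-odds move by more than $\alpha$ times the movement in the base rate. The new base rate $m$ is itself a product of the reaction, so self-reinforcing changes are allowed. The second condition permits further arbitrary changes, up to the number needed to restore the old rate. The model includes these experts:

- **A fixed expert.** The choice $p=e$ is always admissible. It is the only choice when $\alpha=\beta=0$.
- **A rationally inattentive expert with arbitrary preferences.** Suppose the expert maximizes expected utility minus the mutual information between case and action. At an interior optimum, the log-odds of treating a case equal the log-odds of the overall treatment rate plus the utility difference for that case [Matějka and McKay, 2015]. Subtracting this relation before and after deployment cancels the utilities and gives (1) with $\alpha=1$.
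- **An expert who partly neglects base rates**, giving prior log-odds a weight $\alpha<1$, as in Grether [1980].
- **An expert who keeps a quota**, moving decisions only in the direction that restores $q$, without overshooting. Take $p^\circ=e$ and $\beta=1$.

We also need the covariates to say something about the expert's action.

**Assumption 3** (Predictability and overlap)**.** For some $\kappa>0$: (a) a known function $h:\mathcal X\to[0,1]$ has $\operatorname{Cov}(h(X),A)\ge\kappa$, and (b) $\kappa\le e(X)\le1-\kappa$.

The function $h$ can be any weak predictor of $A$ fitted on separate data. Let $\mathcal P$ be the set of laws satisfying Assumption 3.

The **guaranteed value** of a policy is
$$J(\pi;P)=\inf V(\pi,p),$$
where the infimum is over all worlds for $P$ satisfying Assumption 1 and all admissible reactions. Let $J_0(\pi;P)$ be the same infimum with $p=e$. The **regret** of $\pi$ is $J^*(P)-J(\pi;P)$, where $J^*(P)=\sup_\pi J(\pi;P)$ ranges over all measurable policies.

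The restriction $\alpha\le1$ is necessary for deferral to be useful in this model. If $\alpha>1$, adding any sufficiently large constant to $\operatorname{logit}e$ satisfies (1). The expert may then treat almost everyone, and deferring guarantees no more than treating.

Throughout, $c$ and $C$ denote positive constants that depend only on $\kappa$ and $\Lambda$.

## 4 CAPO-Based Policies Under a Reacting Expert

Let $Y^\pm(x,a)$ be the sharp bounds on the conditional average potential outcome (CAPO) $\mathbb E[Y(a)\mid X=x]$. The *bounds policy* defers when the two intervals overlap. CARED, in its conservative form, charges $Y^+(x,1-a)-Y^-(x,a)$ for action $a$ and $Y^-(x,1-A)-Y$ for deferral.

Consider binary outcomes, $\Lambda=2$, any $\zeta\in(0,0.1]$, and three groups of patients.

| $x$ | Mass | $e(x)$ | Mean $Y$ given $A=0,1$ | Bounds, $a=0$ | Bounds, $a=1$ | Mean costs of $0,1,\perp$ |
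|---|---|---|---|---|---|---|
| L | $\zeta$ | $1/4$ | $0.4,\ 0.6$ | $[0.35,0.475]$ | $[0.375,0.75]$ | $0.4,\ 0.1,\ -0.08125$ |
| M | $1-2\zeta$ | $1/2$ | $0.4,\ 0.6$ | $[0.3,0.55]$ | $[0.45,0.7]$ | $0.4,\ 0.1,\ -0.125$ |
| H | $\zeta$ | $3/4$ | $0,\ 1$ | $\{0\}$ | $\{1\}$ | $1,\ -1,\ -0.5$ |

Given the exact bounds, both methods treat group H and defer the rest. With a fixed expert, this gains $\zeta/4$ in every world.

Now take the unconfounded world and an expert who follows the base rate fully. Every deferred patient has $e\le q=1/2$, with strict inequality in group L. Whatever rate $m\in(0,1)$ the expert expects, they therefore treat at a rate below $m$. As their expectation follows their own decisions, it falls to zero. In the limit, the system's value relative to the original expert is
$$\zeta/4-0.2\,(1/2-3\zeta/4)=0.4\,\zeta-0.1.$$
Every automated decision is correct, yet the loss tends to $0.1$ as the automated fraction tends to zero.

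## 5 Method

### 5.1 Steering the case mix

For $g:\mathcal X\to[0,1]$, define the policy $\operatorname{Mix}(\pi,g,t)$ as follows. With probability $1-t$ it follows $\pi$. Otherwise it defers with probability $g(x)$ and chooses $0$ with the remaining probability.

Its deferral function is $(1-t)d+tg$. Its imbalance and its fixed-expert value each differ from those of $\pi$ by at most $t$. The functions $h$ and $1-h$ have imbalance at least $\kappa$ and at most $-\kappa$, so we can steer in either direction.

### 5.2 Repairing a policy

Balance can be estimated only to precision $n^{-1/2}$, and the expert may amplify the remaining error. We address this in two ways. We add a small random sample of cases to the deferred stream, which limits the amplification. We also aim slightly away from balance, toward the treatment with the better recorded outcomes. Define
$$S=\mathbb E\big[d(X)(e(X)-q)^2\big],\qquad T_\theta=\mathbb E\big[d(X)(A-q)(1-\theta Y)\big].$$
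For a failure probability $\delta\le1/2$, set
$$\varepsilon=\sqrt{\log(2/\delta)/n},\qquad \rho=\min\{\varepsilon^{2/3},\ \varepsilon/\sqrt\gamma\}.$$

**Algorithm 1** (Repair). The input is a policy $\pi$ and $n$ fresh records with mean action $\bar a$.

1. Let $\pi^{(1)}=\operatorname{Mix}(\pi,1,\rho)$, with deferral function $d^{(1)}$.
2. Define $\hat T(g)=\frac1n\sum_i g(x_i)(a_i-\bar a)(1-\rho y_i)$.
3. Take $g=1-h$ if $\hat T(d^{(1)})\ge0$, and $g=h$ otherwise.
4. Return $\operatorname{Mix}(\pi^{(1)},g,t)$, where $t\in[0,1]$ solves $(1-t)\hat T(d^{(1)})+t\hat T(g)=0$.

If $\rho>1$ or no such $t$ exists, return the policy that always defers. The algorithm computes three weighted averages and fits no model.

### 5.3 Learning the best policy

An optimal policy need not be balanced, since a predictable reaction may be worth tolerating. To find one, we use an estimate $\hat P\in\mathcal P$ with $\|\hat P-P\|\le\eta$, where
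$$\|P-P'\|=\sum_{a}\int_0^2\big\|(P-P')(X\in\cdot\,,A=a,Y\le y)\big\|_1\,dy.$$
Here $\|\cdot\|_1$ is the total variation norm of a signed measure. The range $y\in[1,2]$ accounts for the law of $(X,A)$.

**Algorithm 2** (Learner). The constants $C_1,C_2$ are those of Lemma 3 in the appendix.

1. Choose $\tilde\pi$ with $J(\tilde\pi;\hat P)\ge J^*(\hat P)-\eta$. Let $\hat B$ be its imbalance under $\hat P$.
2. If $\hat B>C_2\eta$, return $\operatorname{Mix}(\tilde\pi,1-h,C_1\eta)$.
3. If $\hat B<-C_2\eta$, return $\operatorname{Mix}(\tilde\pi,h,C_1\eta)$.
4. Otherwise, return the result of Algorithm 1 on $\tilde\pi$.

## 6 Theoretical Guarantees

We bound the effect of the reaction in 6.1, analyze the repair in 6.2, and determine the minimax regret in 6.3. Proofs are in Appendix A.

### 6.1 An Observable Certificate

**Theorem 1** (Certificate)**.** *Fix any world, not necessarily satisfying Assumption 1, and a policy with $\gamma D+2S>0$.*

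*(i) For every admissible $p$ and every $\theta>0$,*
$$V(\pi,p)\ \ge\ V(\pi,e)-\frac{\theta D}{2}-\frac{3|B|}{2v}-\frac{T_\theta^2}{4v^2\,\theta\,(\gamma D+2S)}. \tag{2}$$

*(ii) If $B=0$ and $S>0$, every admissible $p$ equals $e$ on almost all deferred cases.*

*(iii) Suppose instead that the expert learns a base rate over time, with*
$$m_0=q,\qquad \dot m_t=\mathbb E_d[p_t]-m_t,\qquad |\operatorname{logit}p_t-\operatorname{logit}e|\le\alpha|\operatorname{logit}m_t-\operatorname{logit}q|.$$
*Then (2) holds for the average of $V(\pi,p_t)$ over every interval $[0,t_1]$.*

By part (ii), always deferring has guaranteed value $\mathbb E[Y]$ for every $P\in\mathcal P$. Policies that never defer are unaffected by the expert. Our benchmark therefore satisfies
$$J^*(P)\ge\max\Big\{\mathbb E[Y],\ \mathbb E\big[\max_aY^-(X,a)\big]\Big\}.$$
It is at least the value of the expert alone and the guaranteed value of the best machine alone.

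### 6.2 Repair Preserves Value

**Theorem 2** (Repair)**.** *Let Assumption 3(a) hold, and let $\pi$ be any fixed policy, with imbalance $B$. With probability at least $1-\delta$, the output $\hat\pi$ of Algorithm 1 satisfies*
$$V(\hat\pi,p)\ge V(\pi,e)-C(|B|+\rho)$$
*in every world for $P$ and for every admissible reaction to $\hat\pi$. The same holds for the time averages in Theorem 1(iii). The constant depends only on $\kappa$, and Assumption 1 is not needed.*

The added error does not depend on the dimension of $X$ or on how $\pi$ was learned. This gives a simple procedure for a restricted policy class $\Pi$. Let
$$L(\pi)=\mathbb E\big[\pi_0Y^-(X,0)+\pi_1Y^-(X,1)+dY\big]\le J_0(\pi;P).$$

**Corollary 1.** *Suppose $\Pi$ contains a balanced policy, and the estimates $\hat L,\hat B$ have error at most $\eta$ uniformly over $\Pi$. Maximize $\hat L$ subject to $|\hat B|\le\eta$, and apply Algorithm 1 to the maximizer. With probability at least $1-\delta$,*
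$$J(\hat\pi;P)\ge\sup\{L(\pi):\pi\in\Pi\text{ balanced}\}-C(\eta+\rho).$$

The first step is a cost-sensitive learning problem, as in CARED, with one linear quantity constrained.

### 6.3 Minimax Regret

**Theorem 3** (Upper bound)**.** *Let $P,\hat P\in\mathcal P$ and $\eta>0$ satisfy $\|\hat P-P\|\le\eta$. With probability at least $1-\delta$ over the fresh records, Algorithm 2 has regret at most $C(\eta+\rho)$.*

*If $X$ takes $k$ values, then $2n$ records suffice to obtain, with probability at least $1-2\delta$,*
$$J^*(P)-J(\hat\pi;P)\le C\left(\sqrt{k/n}+\rho\right).$$

**Theorem 4** (Lower bound)**.** *Let $\Lambda>1$, $\kappa\le1/20$, $3\le k\le n$, and let $h$ be the indicator of one covariate value. For all $\alpha,\beta\in[0,1]$ and every learner using $n$ records, there is a $P\in\mathcal P$ on $k$ covariate values under which, with probability at least $1/8$,*
$$J^*(P)-J(\hat\pi;P)\ge c\left(\sqrt{k/n}+\min\left\{n^{-1/3},\ ((1-\alpha)n)^{-1/2}\right\}\right).$$

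At a fixed confidence level such as $0.9$, the bounds match up to constants, uniformly in $k$, $n$, $\alpha$ and $\beta$. For fixed $k$, the rate is parametric when $\alpha$ is bounded away from one. It becomes $n^{-1/3}$ once $1-\alpha\lesssim n^{-1/3}$.

The slow rate also needs confounding. If $\Lambda=1$, some optimal policy never defers, and Lemma 3(a) shows that the best such policy under $\hat P$ has regret $O(\eta)$.

## 7 The Example Revisited

In the example of Section 4, let the machine treat a random half of group H and a random half of group L, and defer everyone else. Then $B=0$ and $S>0$, so the expert does not move.

Per automated patient, the gain in H is $0.25$ and the worst-case loss in L is $0.45-0.375=0.075$. The guaranteed value is therefore at least $\mathbb E[Y]+0.0875\,\zeta$. The best machine-only guarantee is $\mathbb E[Y]+0.275\,\zeta-0.05$, which is below $\mathbb E[Y]$.

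The joint system thus has a strictly better guarantee than either party. To obtain it, the machine takes over some patients in L for whom, considered individually, deferral is the safer choice. A rule that compares costs one patient at a time will not do this.

## 8 Discussion

Deferral under hidden confounding remains learnable when the expert adapts to the base rate. The expert's private information, which is the source of the confounding, also keeps their behavior stable. The statistical price of adaptation is at most of order $n^{-1/3}$, and a fully responsive expert forces this price.

**Limitations and future work.** Assumption 2 covers reactions to the treatment rate. It does not cover loss of skill or reactions to the deferral message itself. Treatments are binary, and the learning dynamics in Theorem 1(iii) are a large-caseload idealization. Algorithm 1 runs in linear time, but we do not give an efficient implementation of the first step of Algorithm 2. Our results are theoretical, and measuring $\alpha$ for real experts is a natural next step.

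## References

E. Bondi et al. Role of human-AI interaction in selective prediction. *AAAI*, 2022.

T. Boyacı, C. Canyakmaz, and F. de Véricourt. Human and machine: The impact of machine input on decision making under cognitive limitations. *Management Science*, 2024.

P. Dütting, T. Roughgarden, and I. Talgam-Cohen. The complexity of contracts. *SIAM Journal on Computing*, 2021.

R. Gao and M. Yin. Confounding-robust deferral policy learning. *AAAI*, 2025. arXiv:2310.08824.

M. Ghoummaid and U. Shalit. When to act and when to ask: Policy learning with deferral under hidden confounding. *NeurIPS*, 2024.

S. Greenwood, K. Levy, S. Barocas, H. Heidari, and J. Kleinberg. Designing algorithmic delegates: The role of indistinguishability in human-AI handoff. arXiv:2506.03102, 2025.

D. Grether. Bayes rule as a descriptive model: The representativeness heuristic. *Quarterly Journal of Economics*, 1980.

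K. Hess, D. Frauen, V. Melnychuk, and S. Feuerriegel. Efficient and sharp off-policy learning under unobserved confounding. *ICLR*, 2026.

S. Jabbour et al. Selective prediction reduces the negative effects of automation bias overall but increases false negatives. arXiv:2508.07617, 2025.

N. Kallus and A. Zhou. Minimax-optimal policy learning under unobserved confounding. *Management Science*, 2021.

E. Kennedy. Nonparametric causal effects based on incremental propensity score interventions. *JASA*, 2019.

F. Matějka and A. McKay. Rational inattention to discrete choices: A new foundation for the multinomial logit model. *American Economic Review*, 2015.

Z. Mou, A. Wynn, and E. Nalisnick. Learning to defer under expert drift. arXiv:2611.26440, 2026.

H. Mozannar and D. Sontag. Consistent estimators for learning to defer to an expert. *ICML*, 2020.

M. Oprescu et al. B-learner: Quasi-oracle bounds on heterogeneous causal effects under hidden confounding. *ICML*, 2023.

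J. Perdomo, T. Zrnic, C. Mendler-Dünner, and M. Hardt. Performative prediction. *ICML*, 2020.

D. Pesenti, A. Bogani, S. Teso, and A. Pugnana. Too much of the same: From algorithmic to human bias in learning to defer. arXiv:2608.28050, 2026.

Z. Tan. A distributional approach for causal inference using propensity scores. *JASA*, 2006.

A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

J. Wolfe, T. Horowitz, and N. Kenner. Rare items often missed in visual searches. *Nature*, 2005.

## A Proof of Main Theorems

Let $f_\Gamma(z)=\Gamma z/(\Gamma z+1-z)$ be the map that multiplies odds by $\Gamma$. Exchanging the treatment labels reverses the signs of $B$ and $T_\theta$ and preserves $D$, $S$ and $v$. We use this symmetry throughout.

### A.1 The Certificate

Fix $m\in[q,1)$. Let $K\ge1$ satisfy $m=f_K(q)$, put $\Gamma=K^\alpha$, and suppose $f_{1/\Gamma}(e)\le p\le f_\Gamma(e)$. Define
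$$r=f_\Gamma(q),\qquad s=r-q,\qquad b=B/D,\qquad Z=1+s(e-q)/v,$$
$$N^2=\mathbb E_d\big[(Z-1)^2/Z\big],\qquad G=\mathbb E_d[f_\Gamma(e)-p]\ge0,\qquad \Delta=\mathbb E_d[p]-m.$$

**Lemma 1.** *With this notation,*
$$G+\Delta\le\frac{r(1-r)}v\,b,\qquad \gamma s^2+N^2+\frac{s\Delta}{r(1-r)}\le\frac{sb}v,\qquad N^2\ge\frac{4s^2S}D, \tag{3}$$
$$\frac{V(\pi,p)-V(\pi,e)}D\ge\frac sv\,\mathbb E_d[(A-q)Y]-\frac{sb}v-N-G. \tag{4}$$

*Proof.* Direct calculation gives
$$Zf_\Gamma(e)=e\,\frac rq,\qquad Z(1-f_\Gamma(e))=(1-e)\frac{1-r}{1-q}. \tag{5}$$
Hence $f_\Gamma(e)-r=r(1-r)(e-q)/(vZ)$. Substituting $1/Z=1-s(e-q)/(vZ)$ and averaging,
$$\mathbb E_d[f_\Gamma(e)]-r=\frac{r(1-r)}v\left(b-\frac sv\,\mathbb E_d\Big[\frac{(e-q)^2}Z\Big]\right). \tag{6}$$

The left side of (6) equals $G+\Delta+(m-r)$. The odds ratio of $m$ to $r$ is $K^\gamma\ge\Gamma^\gamma$, so
$$\frac{m-r}{r(1-r)}=\frac{K^\gamma-1}{1+r(K^\gamma-1)}\ge1-\Gamma^{-\gamma}\ge\gamma(1-\Gamma^{-1})=\frac{\gamma s}{r(1-q)}\ge\gamma s.$$
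The second inequality uses concavity in $\gamma$. Dropping nonnegative terms in (6) gives the first claim in (3). Multiplying (6) by $s/(r(1-r))$ gives the second. For the third, use $Z\le1/v$, $v\le1/4$, and $\mathbb E_d(e-q)^2\ge S/D$, which is Jensen's inequality given $X$.

For (4), let $\bar Y=f_\Gamma(e)Y(1)+(1-f_\Gamma(e))Y(0)\in[0,1]$. By (5),
$$\mathbb E_d[Z\bar Y]=\mathbb E_d\big[(1+s(A-q)/v)\,Y\big].$$
Moreover,
$$\mathbb E_d[(Z-1)\bar Y]\le\mathbb E_d(Z-1)_+=sb/v+\mathbb E_d(1-Z)_+\le sb/v+N,$$
because $(1-Z)_+^2\le(Z-1)^2/Z$. Finally, replacing $f_\Gamma(e)$ by $p$ lowers the mean outcome of deferred cases by at most $G$. □

*Proof of Theorem 1.* Suppose $b\ge0$ in Lemma 1. We have $\theta\,\mathbb E_d[(A-q)Y]=b-T_\theta/D$. Insert this and the first two inequalities of (3) into (4), and use $s\le1$:
$$\frac{V(\pi,p)-V(\pi,e)}D\ge\frac1\theta\Big(\gamma s^2+N^2-\frac{s|T_\theta|}{vD}\Big)-N-\frac{5b}{4v}+\psi(m)\Delta.$$
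Here $\psi(m)=1+s/(\theta r(1-r))$ is a positive function of $m$.

Now use $N\le\theta/2+N^2/(2\theta)$ and $N^2/2\ge2s^2S/D$, and minimize the resulting quadratic in $s$. This gives
$$V(\pi,p)-V(\pi,e)\ge-\frac{\theta D}2-\frac{5|B|}{4v}-\frac{T_\theta^2}{4v^2\theta(\gamma D+2S)}+D\psi(m)\Delta. \tag{7}$$

(i) By symmetry, assume $m=\mathbb E_d[p^\circ]\ge q$. Apply Lemma 1 to $p^\circ$, for which $\Delta=0$. The first inequality of (3) gives $b\ge0$, so (7) applies. Passing from $p^\circ$ to $p$ costs at most $|B|\le|B|/(4v)$. This proves (2).

The mirror image of this argument shows that $m\le q$ forces $B\le0$. We record the consequence, which holds for every policy:
$$B>0\quad\Longrightarrow\quad m>q. \tag{8}$$

(ii) When $b=\Delta=0$, (3) gives $N=0$ and then $s=0$. Thus $\Gamma=1$ and $p^\circ=e$. The second condition in (1) gives $p=p^\circ$ on deferred cases.

(iii) By symmetry, assume $b\ge0$. The path $m_t$ stays in $(0,1)$, since $-m_t\le\dot m_t\le1-m_t$. Whenever $m_t<q$, the mirror image of the first inequality of (3) gives $\dot m_t\ge0$. Hence $m_t\ge q$ for all $t$. Apply (7) at each time with $\Delta=\dot m_t$. Its last term integrates to $D\int_q^{m_{t_1}}\psi(m)\,dm\ge0$. □

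### A.2 Repair

*Proof of Theorem 2.* Constants in this proof depend only on $\kappa$. Since values lie in $[0,1]$, we may assume that $|B|+\rho$ is below a small constant. Then $\varepsilon\le\rho$. Assumption 3(a) gives $v\ge\kappa$ and, by Cauchy–Schwarz, $\operatorname{Var}e(X)\ge4\kappa^2$.

Write $B(g)$ and $T(g)$ for $B$ and $T_\rho$ at a deferral function $g$, so that $|T(g)-B(g)|\le\rho$. With $P_n$ the empirical law,
$$\hat T(g)-T(g)=(P_n-P)\big[g(A-q)(1-\rho Y)\big]-(\bar a-q)P_n\big[g(1-\rho Y)\big].$$
Apply Bernstein's inequality to the first term, to $\bar a$, and to $P_ng$. With probability at least $1-\delta$,
$$|\hat T(g)-T(g)|\le C\big(\varepsilon\sqrt{\mathbb Eg}+\varepsilon^2\big)\qquad\text{for }g\in\{d^{(1)},h,1-h\}. \tag{9}$$
By linearity and concavity of the square root, (9) extends to all convex combinations of these three functions.

On this event,
$$\hat T(h)\ge\kappa/2,\qquad \hat T(1-h)\le-\kappa/2,\qquad |\hat T(d^{(1)})|\le|B|+C\rho.$$
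So the weight $t$ exists and $t\le C(|B|+\rho)\le1/2$. In every world,
$$V(\hat\pi,e)\ge V(\pi,e)-\rho-t.$$

Let $\hat d$ be the deferral function of $\hat\pi$, and let $D,S$ refer to it. We have $\hat d\ge\rho/2$, so $D\ge\varepsilon^2/2$ and $S\ge2\kappa^2\rho$. Since $\hat T(\hat d)=0$, (9) gives $T(\hat d)^2\le C\varepsilon^2D$ and $|B(\hat d)|\le C\rho$. Theorem 1 with $\theta=\rho$ bounds the loss from the reaction by
$$C\rho+\frac{C\varepsilon^2}{\rho(\gamma+\rho)}.$$
The definition of $\rho$ gives $\rho^2(\gamma+\rho)\ge\varepsilon^2$, so this is at most $C\rho$. □

*Proof of Corollary 1.* Every balanced policy in $\Pi$ is feasible. The maximizer therefore has $L$ at least the stated supremum minus $2\eta$, and it has $|B|\le2\eta$. Apply Theorem 2. □

### A.3 The Upper Bound

We describe a world by the law $\mu$ of $(X,U)$ and the functions $e,Y(0),Y(1)$. We write $\mu[\cdot]$ for integration. All worlds in this subsection satisfy Assumption 1.

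**Lemma 2** (Nearby laws have nearby worlds)**.** *Let $P,P'\in\mathcal P$ with $\|P-P'\|\le\eta$. Take any world $(\mu',e',Y')$ for $P'$, and adjoin independent uniform noise to $U$. There is a world $(\mu,e,Y)$ for $P$ on the same space with*
$$\|\mu-\mu'\|_1+\mu'\Big[|e-e'|+\sum_a|Y(a)-Y'(a)|\Big]\le C\eta.$$

*Proof.* The part of $P_X$ singular to $P'_X$ has mass at most $\eta$, and there we use any unconfounded world. Elsewhere, let $\nu_{x,a}$ be the law of $U$ given $X=x,A=a$ in the given world. Define
$$\mu(dx,du)=P_X(dx)\big[e(x)\nu_{x,1}+(1-e(x))\nu_{x,0}\big](du),$$
$$\operatorname{logit}e=\operatorname{logit}e'+\operatorname{logit}e(x)-\operatorname{logit}e'(x).$$
Assumption 1 is preserved. By Bayes' rule, the observed propensity is $e(x)$, and $U$ still has law $\nu_{x,a}$ given $(x,a)$. We have $\|\mu-\mu'\|_1\le\eta+2P'|e(X)-e'(X)|$, and overlap gives $|e-e'|\le C|e(x)-e'(x)|$.

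Let $F_{x,a}$ and $F'_{x,a}$ be the conditional distribution functions of $Y$ under $P$ and $P'$. Use the added noise to obtain $Y(a)$ from $Y'(a)$ by the quantile coupling of these two laws. The new world then induces $P$, and
$$\nu_{x,a}\big[|Y(a)-Y'(a)|\big]=\int_0^1|F_{x,a}-F'_{x,a}|\,dy.$$
Assumption 1 gives $\nu_{x,1-a}\le\Lambda\nu_{x,a}$. The corresponding mean under $\mu'(\cdot\mid x)$ is therefore at most $\Lambda$ times this integral.

It remains to average over $x$. Let $\phi_a,\phi'_a$ be the densities of $P(X\in\cdot,A=a)$ and $P'(X\in\cdot,A=a)$ with respect to a common measure. Then
$$\phi'_a|F_{x,a}-F'_{x,a}|\le|\phi_aF_{x,a}-\phi'_aF'_{x,a}|+|\phi_a-\phi'_a|,$$
$$(\phi_0'+\phi_1')\,|e(x)-e'(x)|\le|\phi_0-\phi_0'|+|\phi_1-\phi_1'|.$$
The right sides integrate to at most $\eta$, and $\phi'_a\ge\kappa(\phi'_0+\phi'_1)$. The claim follows. □

A small change in $P$ can greatly enlarge the set of admissible reactions. The next lemma shows that, away from balance, a small amount of steering prevents this.

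**Lemma 3** (Transfer)**.** *There are constants $C_1$ and $C_2=C_1+2$ such that the following hold whenever $P,P'\in\mathcal P$ and $\|P-P'\|\le\eta$.*

*(a) $|J_0(\pi;P)-J_0(\pi;P')|\le C\eta$, and the imbalances of $\pi$ under $P$ and $P'$ differ by at most $2\eta$.*

*(b) If $\pi$ has imbalance $B>C_2\eta$ under $P$, then $\pi'=\operatorname{Mix}(\pi,1-h,C_1\eta)$ satisfies*
$$J(\pi';P')\ge J(\pi;P)-C\eta.$$
*The same holds for $B<-C_2\eta$ with $h$ in place of $1-h$.*

*Proof.* Part (a) follows from Lemma 2 and $|q-q'|\le\eta$.

For (b), put $t=C_1\eta$. Since $B\le1/4$, we have $t\le1/4$. Fix a world for $P'$ and an admissible reaction $p'$ to $\pi'$. Let $p'^\circ$ and $m'$ be as in (1), and take the world for $P$ given by Lemma 2. We construct in that world an admissible reaction to $\pi$ with nearly the same value.

*Step 1: steering creates slack.* The imbalance of $\pi'$ under $P'$ is at least $B-2\eta-t>0$. By (8), $m'=f_K(q')$ for some $K>1$. Let $\Gamma=K^\alpha$, so that $m'\ge f_\Gamma(q')$ and $p'^\circ\le f_\Gamma(e')$.

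The function $p'^\circ-m'$ has mean zero under the weight $(1-t)d+t(1-h)$. Therefore
$$(1-t)\,\mu'[d(p'^\circ-m')]=t\,\mu'[(1-h)(m'-p'^\circ)]\ge t\,\mu'\big[(1-h)(f_\Gamma(q')-f_\Gamma(e'))\big].$$
The map $f_\Gamma$ is concave with derivative at least $1/\Gamma$, and $\mu'[(1-h)(q'-e')]\ge\kappa$. Its tangent line at $q'$ thus gives
$$\mu'[d(p'^\circ-m')]\ge t\kappa/\Gamma. \tag{10}$$

*Step 2: the slack absorbs the change of world.* All of $e,e',q,q'$ lie in $[\kappa/\Lambda,1-\kappa/\Lambda]$. On this interval, $1-f_\Gamma\le C/\Gamma$, and both $f_\Gamma$ and $f_{1/\Gamma}$ are $(C/\Gamma)$-Lipschitz. The same bounds hold for $f_K$, since $K\ge\Gamma$.

Put $\bar m=f_K(q)$, and let $\bar p$ be $p'^\circ$ clipped to $[f_{1/\Gamma}(e),f_\Gamma(e)]$. Then
$$|\bar p-p'^\circ|\le C|e-e'|/\Gamma,\qquad |\bar m-m'|\le C\eta/\Gamma.$$
Let $\lambda$ be the density of $\mu\wedge\mu'$ with respect to $\mu$, and define
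$$p^\circ=\lambda\bar p+(1-\lambda)f_\Gamma(e).$$
We have $f_\Gamma(e)-\bar m\ge-C/\Gamma$ and $p'^\circ-m'\le C/\Gamma$. Hence
$$\begin{aligned}\mu[d(p^\circ-\bar m)]&=(\mu\wedge\mu')[d(\bar p-\bar m)]+(\mu-\mu')_+[d(f_\Gamma(e)-\bar m)]\\&\ge(\mu\wedge\mu')[d(p'^\circ-m')]-C\eta/\Gamma\\&\ge\mu'[d(p'^\circ-m')]-C_0\eta/\Gamma,\end{aligned}$$
where $C_0$ does not depend on $C_1$.

Choose $C_1=C_0/\kappa$. By (10), $\mathbb E_d[p^\circ]\ge\bar m=f_K(q)$. Since $|\operatorname{logit}p^\circ-\operatorname{logit}e|\le\alpha\log K$, the function $p^\circ$ satisfies the first condition in (1). Also $\mu[|p^\circ-p'^\circ|]\le C\eta$.

*Step 3: the second condition.* The two measures, deferral functions and imbalances each differ by at most $C\eta$. So
$$\mu[d\,|p'-p^\circ|]\le\beta|B|+C\eta.$$
Some $p$ on the segment from $p^\circ$ to $p'$ therefore has $\mu[d\,|p-p^\circ|]\le\beta|B|$ and $\mu[d\,|p-p'|]\le C\eta$. This $p$ is admissible for $\pi$. By Lemma 2, its value is within $C\eta$ of the value of $(\pi',p')$ in the original world. Taking infima proves (b). □

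*Proof of Theorem 3.* We may assume $\eta\le1$. We first show that
$$J^*(\hat P)\ge J^*(P)-C\eta. \tag{11}$$
Take any policy $\pi$, with imbalance $B$ under $P$. If $|B|>C_2\eta$, Lemma 3(b) gives a policy whose guaranteed value under $\hat P$ is at least $J(\pi;P)-C\eta$.

Otherwise, mix $\pi$ with $h$ or $1-h$, using weight at most $C\eta$, so that it is exactly balanced under $\hat P$. Then mix with $g=1$, using weight $\eta$. The resulting policy $\pi''$ has $B=0$ and $S>0$ under $\hat P$. By Theorem 1(ii) and Lemma 3(a),
$$J(\pi'';\hat P)=J_0(\pi'';\hat P)\ge J_0(\pi;P)-C\eta\ge J(\pi;P)-C\eta.$$
This proves (11).

Now consider Algorithm 2. If $|\hat B|>C_2\eta$, Lemma 3(b), applied from $\hat P$ to $P$, gives $J(\hat\pi;P)\ge J(\tilde\pi;\hat P)-C\eta$. Otherwise $\tilde\pi$ has $|B|\le C\eta$ under $P$. Theorem 2 and Lemma 3(a) then give
$$J(\hat\pi;P)\ge J_0(\tilde\pi;P)-C(\eta+\rho)\ge J(\tilde\pi;\hat P)-C(\eta+\rho).$$
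In both cases, (11) completes the first claim.

For $k$ covariate values,
$$\mathbb E\|P_n-P\|\le2\sum_{x,a}\sqrt{P(x,a)/n}\le2\sqrt{2k/n}.$$
Changing one record changes this norm by at most $4/n$. By the bounded differences inequality, it is at most $C(\sqrt{k/n}+\varepsilon)$ with probability $1-\delta$. Let $\hat P\in\mathcal P$ minimize the distance to $P_n$ up to $1/n$. The triangle inequality gives $\eta=C(\sqrt{k/n}+\varepsilon)$, and $\varepsilon\le\rho$ whenever $\rho\le1$. □

### A.4 The Lower Bound

*Proof of Theorem 4.* We use the methods of Assouad and Le Cam [Tsybakov, 2009], one for each term. Both constructions have groups L and H, of mass $1/4$ each, with propensities $1/4$ and $3/4$. With $h=\mathbb I_{\mathrm H}$, all laws below belong to $\mathcal P$.

**The term $\sqrt{k/n}$.** Set $Y=0$ on L and H. Divide the remaining mass equally among $k-2$ groups with propensity $1/2$. In group $j$, let $Y=1/2$ when $A=1$, and let $Y\sim\operatorname{Bern}(1/2+\sigma_j\zeta)$ when $A=0$. Here $\sigma_j=\pm1$ and $\zeta=c\sqrt{k/n}$.

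The policy that treats where $\sigma_j=-1$ and defers elsewhere has $B=0$ and $S>0$. Its value is the same in every world, since $e>0$ forces $Y(1)=1/2$ in these groups.

Consider the world with $U=Y(0)$ and $\Pr(Y(0)=1\mid A=1,X=j)=1/2-\zeta$. It satisfies Assumption 1 for small $c$. Relative to deferring to a fixed expert, action $1$ gains $-\sigma_j\zeta/2$ in group $j$, and action $0$ gains $-\zeta/2$. Every policy therefore has regret at least $\zeta\ell/4$, where
$$\ell=\frac1{k-2}\sum_j\big|\pi_1(j)-\mathbb I\{\sigma_j=-1\}\big|\in[0,1].$$

Two sample laws differing in one sign have Kullback–Leibler divergence $O(n\zeta^2/k)$. For small $c$, their total variation distance is at most $1/2$. Under uniformly random signs, it follows that $\mathbb E\ell\ge1/4$. Hence $\Pr(\ell\ge1/8)\ge1/8$ for some $\sigma$.

**The second term.** Let $\zeta=c/\sqrt n$, and put
$$w=\gamma+\zeta^{2/3},\qquad \rho_*=\zeta/\sqrt w\le w.$$
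Up to constants, $\rho_*$ is the second term in the theorem. We may assume that $w$ is below a small constant depending on $\Lambda$. Otherwise $\rho_*\le Cn^{-1/2}$, and the first construction suffices.

Set $Y=A$ on L and H, which forces $Y(a)=a$ there. Add a group M of mass $1/2$ with propensity $e_{\mathrm M}=1/2\pm\zeta$, in which $Y\sim\operatorname{Bern}(1/2)$ independently of $A$. Call the two laws $P_\pm$. Their treatment rates are $q=1/2\pm\zeta/2$. For small $c$, the two sample laws are within total variation distance $1/2$.

*A good policy exists for each law.* Treating L and H and deferring M has fixed-expert value $3/4$ and imbalance $\pm\zeta/4$. Deferring an additional mass of at most $\zeta$ from L or H makes $B=0$ and $S>0$. By Theorem 1(ii),
$$J^*(P_\pm)\ge3/4-\zeta. \tag{12}$$

*A family of worlds.* In M, let $U=\pm1$ with equal probability and let $e=e_{\mathrm M}+RU$. For $z_0,z_1\in\{\pm1/4\}$, take binary potential outcomes with
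$$\mathbb E[Y(1)\mid U]=\frac12+z_1\Big(U-\frac R{e_{\mathrm M}}\Big),\qquad \mathbb E[Y(0)\mid U]=\frac12+z_0\Big(U+\frac R{1-e_{\mathrm M}}\Big).$$
Both observed means equal $1/2$, so these worlds induce $P_\pm$. They satisfy Assumption 1 for all $R\le R_0$, where $R_0\in(0,0.1]$ depends only on $\Lambda$. We take $w\le R_0^2$.

Fix a policy $\pi$. Let $u$ be the probability that it departs from the rule "treat L and H, defer M".

*Case 1: $u>10^{-4}\rho_*$.* Take $R=R_0$, $z_1=1/4$, $z_0=-1/4$ and $p=e$. Each departure from the rule costs at least $R_0/4$. So $J(\pi;P_\pm)\le3/4-c\rho_*$.

*Case 2: $u\le10^{-4}\rho_*$.* Here $u\le1/8$, so $d(\mathrm M)\ge3/4$ and $3/8\le D\le5/8$. The imbalances under the two laws differ by
$$B_+-B_-=\zeta\,(d(\mathrm M)-D)\ge\zeta/8.$$
Under one of them, $|B|\ge\zeta/16$. Suppose $B\ge\zeta/16$. For the opposite sign, reverse the signs of $z_0$, $z_1$ and $s$ below.

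Take $R=\sqrt w$ and $z_0=z_1=1/4$. For both values of $U$, the mean treatment effect in M is
$$-\frac{R}{4e_{\mathrm M}(1-e_{\mathrm M})}\le-\sqrt w.$$
Let $s=\zeta/(1000w)$, which is at most $10^{-4}$. Put $r=q+s$ and $p=f_\Gamma(e)$, where $f_\Gamma(q)=r$.

We check that $p$ is admissible. We have $\mathbb E_d(e-q)^2\le R^2+\zeta^2+3u\le5w$. With $m=\mathbb E_d[p]$, identity (6) gives
$$m-r\ge\tfrac12\,(\zeta/16-25sw)\ge10ws.$$
So $\operatorname{logit}m-\operatorname{logit}r\ge40ws$, while $\log\Gamma\le5s$. Since $\gamma\le w$ and $\alpha\ge1/2$,
$$\gamma\log\Gamma\le\alpha(\operatorname{logit}m-\operatorname{logit}r).$$
Adding $\alpha\log\Gamma$ to both sides gives (1) with $p^\circ=p$.

In M we have $p-e=s\,e(1-e)/(vZ)\ge s/2$. Groups L and H contribute at most $1/2$ to the value, and the automated part of M contributes at most $u$. The deferred part of M has mass between $3/8$ and $1/2$. Therefore
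$$V(\pi,p)\le\frac34+u-\frac38\cdot\frac s2\sqrt w=\frac34+u-\frac{3\rho_*}{16000}\le\frac34-c\rho_*.$$

In both cases, $\pi$ has guaranteed value at most $3/4-c\rho_*$ under one of the two laws. Since $\zeta=\rho_*\sqrt w$ and $w$ is small, (12) shows that its regret under that law is at least $c\rho_*/2$. This holds for every policy, and the two sample laws are within total variation distance $1/2$. Under one of them, the learner therefore incurs this regret with probability at least $1/4$.

Choosing the construction with the larger bound proves the theorem. □
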